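\documentclass[twocolumn,nofootinbib]{revtex4-1}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{example}{Example}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title{Bound entangled states whose classical counterpart is bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gisin and Wolf conjectured that measuring a bound-entangled state can produce bound information: correlations that cost secret bits to create but yield none. Bound information is now known to exist, but the published mechanism cannot work when Eve's outcome is determined by those of Alice and Bob. We construct an infinite family of states, invariant under partial transposition, whose standard-basis measurement gives Eve the XOR of the honest parties' strings. On this family the distribution has bound information exactly when the state is entangled. An explicit example has dimensions $10\times10$. In the other direction, we prove that any state yields key if three pairs of outcomes look the same to Eve and satisfy one cyclic inequality. This decides key distillability whenever Alice holds a trit and Eve sees everything outside one set of outcomes. We also show that the block length in the known criterion for a positive classical key rate cannot be bounded, even for two trits. Finally, we refute the two equalities between classical and quantum distillation rates left open by Ozols, Smith and Smolin.
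\end{abstract}

\maketitle

\section{Introduction}

Alice and Bob can sometimes turn noisy correlations into a secret key by talking in public~\cite{Maurer,AC}. If they and an eavesdropper Eve hold independent samples of a distribution $P_{ABE}$, the best rate is the \emph{private key rate} $K(P)$. If they hold copies of a pure state $\ket{\psi}_{ABE}$, they can distill key at a rate $K(\psi)$ or EPR pairs at a rate $D(\psi)$. Entangled states with positive partial transpose (PPT) are \emph{bound}, meaning that $D(\psi)=0$~\cite{Bound}, although some of them have $K(\psi)>0$~\cite{BoundKey}.

Gisin and Wolf~\cite{GW} proposed that bound entanglement leaves a classical trace. Call $P$ \emph{free} if Eve can generate from $E$ a variable $J$ given which $A$ and $B$ are independent. A free distribution has $K(P)=0$~\cite{MW}, and any other distribution has a positive secrecy cost~\cite{CRW,RW}. A distribution has \emph{bound information} if it is not free and yet $K(P)=0$. The conjecture was that such distributions come from measuring purifications of bound-entangled states.

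Ozols, Smith and Smolin~\cite{OSS} found a setting in which a distribution and a state are closely tied. They call $P$ \emph{unambiguous} if any two of its variables determine the third, and they attach to it the state
\begin{equation}\label{eq:psi}
 \ket{\psi}_{ABE}=\sum_{a,b,e}\sqrt{p(a,b,e)}\,\ket{a}\ket{b}\ket{e},
\end{equation}
with reduced state $\rho_{AB}$. Once Alice and Bob have measured, Eve loses nothing by measuring too. They proved
\begin{equation}\label{eq:oss}
 D(\psi)\ge K_{\rm PD}(P),\qquad K(\psi)\ge K(P),
\end{equation}
where $K_{\rm PD}\le K$ is the key rate without noisy local processing. By making $\rho_{AB}$ invariant under partial transposition (PT-invariant), they obtained numerical examples with $K_{\rm PD}(P)=0<K(P)$. They left open the existence of bound information and the question of equality in Eq.~\eqref{eq:oss}.

Pauwels, Gisin and Renner~\cite{PGR} recently proved that bound information exists. Their results weaken its link to entanglement. The original candidates of~\cite{GW} turned out to be distillable whenever they are not free, while the new example can be obtained by measuring a separable state. Their mechanism also requires an $E$ that is not a function of $A$ and $B$ (see Sec.~\ref{sec:impl}), so it cannot reach unambiguous distributions.

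We show that bound information occurs among the PT-invariant unambiguous distributions of~\cite{OSS}. On an infinite family of them, it is equivalent to bound entanglement of $\rho_{AB}$. We also prove two results that limit how far this correspondence extends. In one class every entangled state gives a distillable distribution. In another, Alice's and Bob's outcomes are independent although the state is distillable. Table~\ref{tab:summary} collects the three cases. We do not characterize zero key rate in general.

\begin{table}[ht]
\begin{tabular}{|c|c|c|}
\hline
\textit{Unambiguous family} & \textit{State} & \textit{Distribution}\\
\hline
from projections & bound & bound\\
(Theorem~\ref{thm:bound}) & entangled & information\\
\hline
one blind spot, $d_A\le3$ & $K(\psi)>0$ & $K(P)>0$\\
(Theorem~\ref{thm:spot}) & & \\
\hline
non-abelian group tables & $D(\psi)>0$ & free\\
(Theorem~\ref{thm:group}) & & \\
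\hline
\end{tabular}
\caption{\label{tab:summary}Properties of the entangled members of each family.}
\end{table}

\section{Construction}\label{sec:construction}

Fix nonzero orthogonal projections $\Pi_1,\dots,\Pi_m$ on $\mathbb{C}^d$, which need not commute, and let $\tau=\tr/d$. All three parties hold bit strings made of $m$ blocks of three bits.
\begin{itemize}
\item Alice's string is zero, or it has a single nonzero block equal to $100$, $010$ or $001$.
\item Bob's string is zero, or it has a single nonzero block equal to $011$, $101$ or $111$.
\end{itemize}
Put $X_0=I$, and put $X_s=\Pi_x$ when the string $s$ is nonzero in block $x$. The distribution is
\begin{equation}\label{eq:family}
 p(a,b)\propto\tau(X_aX_b),\qquad E=A\oplus B .
\end{equation}
It is unambiguous, with $d_A=d_B=3m+1$.

\begin{table}[ht]
\begin{tabular}{c|cccc}
$\oplus$ & $000$ & $011$ & $101$ & $111$\\
\hline
$000$ & $000$ & $011$ & $101$ & $111$\\
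$100$ & $100$ & $111$ & $001$ & $011$\\
$010$ & $010$ & $001$ & $111$ & $101$\\
$001$ & $001$ & $010$ & $100$ & $110$
\end{tabular}
\caption{\label{tab:block}Eve's symbol when Alice (rows) and Bob (columns) are both zero outside one block. The top left cell is shared by all blocks. Without the entries $000$ and $110$, this is a relabeling of the $4\times4$ diagram of~\cite{OSS}.}
\end{table}

Table~\ref{tab:block} shows one block. The two lists of nonzero patterns are disjoint, which leaves three possibilities. If $E=0$, then $A=B=0$. If $E$ is nonzero in two blocks, Eve can read off $A$ and $B$. If $E$ is nonzero only in block $x$, she may be uncertain, but she knows that $X_AX_B=\Pi_x$. In every case, \emph{Eve's symbol determines the matrix product $X_AX_B$.}

\section{Results}

\begin{theorem}\label{thm:bound}
For every choice of projections, the distribution~\eqref{eq:family} has $K(P)=0$ and its state $\rho_{AB}$ is PT-invariant. Moreover, the following are equivalent:
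\begin{enumerate}
\item[(i)] $P$ is free;
\item[(ii)] $\rho_{AB}$ is separable;
\item[(iii)] there are events $S_1,\dots,S_m$ in a probability space with $\Pr[S_x]=\tau(\Pi_x)$ and $\Pr[S_x\cap S_y]\le\tau(\Pi_x\Pi_y)$ for all $x,y$.
\end{enumerate}
Thus, within this family, $P$ has bound information if and only if $\rho_{AB}$ is bound entangled.
\end{theorem}

\begin{proof}[Proof sketch]
Since Eve knows $X_AX_B$, the matrix geometric mean bounds her uncertainty about any output bit by the probability that Alice and Bob disagree on it (Appendix~\ref{apx:zero}). If $J$ makes $A$ and $B$ independent, then the pattern of Table~\ref{tab:block} forces each value of $J$ to switch each block either on or off. This gives the events in (iii). Conversely, such events together with random signs give a separable decomposition (Appendix~\ref{apx:family}).
\end{proof}

\begin{example}
Take the projections onto three lines at $60^\circ$ in the plane. Then $\tau(\Pi_x)=1/2$ and $\tau(\Pi_x\Pi_y)=1/8$ for $x\ne y$. Events as in (iii) would have a union of probability at least $3/2-3/8>1$, so they do not exist. We obtain a $10\times10$ bound-entangled state whose standard-basis measurement has bound information. Explicitly, $242\,p(a,b)$ equals $8$, $4$ or $1$ according as $a\oplus b$ has zero, one or two nonzero blocks.
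\end{example}

If the list of projections is closed under $\Pi\mapsto I-\Pi$, then (iii) says that the corresponding measurements on a maximally entangled state have a local hidden-variable model. Every Bell violation by two-outcome projective measurements on such a state therefore gives an example.

Our second result gives a sufficient condition for key. It holds in every finite dimension and against a quantum eavesdropper. Classical distributions are the diagonal case.

\begin{theorem}\label{thm:triangle}
Let $\rho_{ABE}$ be a state, and let $F_i$ and $G_i$, $i\in\Z_3$, be positive semidefinite operators on $A$ and $B$, respectively. Put
\[
 \sigma_{ij}=\tr_{AB}[(F_i\otimes G_j\otimes I)\rho_{ABE}],\qquad q_{ij}=\tr\sigma_{ij}.
\]
Suppose that
\begin{equation}\label{eq:triangle}
 q_{01}\,q_{12}\,q_{20}<q_{00}\,q_{11}\,q_{22}
\end{equation}
and that Eve's three states $\sigma_{ii}/q_{ii}$ coincide. Then the private key rate is positive.
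\end{theorem}

\begin{proof}[Proof sketch]
Nothing is assumed about the opposite errors $q_{10},q_{21},q_{02}$, and they may dominate. In that case repetition makes Bob's trit almost always equal to Alice's minus one. The parties then add many such trits modulo three. The number of positions hidden from Eve is nearly Poisson, and one such position hides the sum. For a Poisson variable of mean one, $\Pr[1]^2=2\Pr[0]\Pr[2]$, and enough of this surplus survives modulo three to run advantage distillation (Appendix~\ref{apx:triangle}).
\end{proof}

Say that $P$ has \emph{one blind spot} if there is a set $C$ of cells in the support of $P_{AB}$ such that $E=\bot$ on $C$ and $E=(A,B)$ elsewhere.

\begin{theorem}\label{thm:spot}
Let $P$ have one blind spot $C$, with $d_A\le3$ and any finite $d_B$. The following are equivalent:
\begin{enumerate}
\item[(i)] $K(P)>0$;
\item[(ii)] $P$ is not free;
\item[(iii)] there are cells $(a_i,b_i)\in C$, $i\in\Z_3$, not necessarily distinct, with $\prod_ip(a_i,b_{i+1})<\prod_ip(a_i,b_i)$.
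\end{enumerate}
If $P$ is also unambiguous, these are equivalent to $K(\psi)>0$, and to $\rho_{AB}$ being entangled.
\end{theorem}

The proof is in Appendix~\ref{apx:spot}. The closest earlier result is Theorem~2 of~\cite{PGR}, which uses ternary parity checks to treat the one-parameter family of~\cite{GW}. The same appendix shows that every entangled PT-invariant state on the $3\times3$ diagram of~\cite{OSS} has private key.

Our last result in this section answers both equality questions of~\cite{OSS} in the negative. Gaps between $K(\psi)$ and $K(P)$ were known for general distributions~\cite{CFH}.

\begin{theorem}\label{thm:group}
Let $A$ and $B$ be independent and uniform on a finite group $G$, and let $E=AB^{-1}$. This distribution is unambiguous and has $K_{\rm PD}(P)=K(P)=0$, while
\[
 K(\psi)\ge D(\psi)\ge\sum_\lambda\frac{d_\lambda^2}{|G|}\log_2d_\lambda ,
\]
where the $d_\lambda$ are the dimensions of the irreducible representations of $G$. The bound is positive for every non-abelian $G$. It equals $2/3$ for $S_3$ and $(\frac12-o(1))\log_2|G|$ for $S_n$.
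\end{theorem}

The proof is in Appendix~\ref{apx:group}.

\section{Implications for classical key agreement}\label{sec:impl}

The converse used in~\cite{PGR} is due to Gohari, G\"unl\"u and Kramer~\cite{GGK}. It finds a variable $J$ that makes $A$ and $B$ independent and such that $E$ is \emph{less noisy} than $J$. This means that $I(U;E)\ge I(U;J)$ for every joint law of an auxiliary variable $U$ and the input $(A,B)$.

Suppose that $E$ is a function of $(A,B)$, and let $U$ choose between two cells with the same value of $E$. Then $I(U;E)=0$, so $J$ has the same law in both cells. Hence Eve can generate $J$, and $P$ is free. The less-noisy argument therefore cannot certify any of the bound information in Theorem~\ref{thm:bound}.

For achievability, call a nonnegative function of one party's symbol a \emph{filter}, and write
\[
 p_e(f,g)=\sum_{a,b}f(a)g(b)\,p(a,b,e),\quad p(f,g)=\sum_ep_e(f,g).
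\]
Consider the inequality
\begin{equation}\label{eq:pair}
 \sum_e\sqrt{p_e(f_0,g_0)\,p_e(f_1,g_1)}\le\sqrt{p(f_0,g_1)\,p(f_1,g_0)} .
\end{equation}
The positive-rate criterion of~\cite{GGK} amounts to saying that $K(P)>0$ exactly when some filters on some tensor power $P^{\otimes n}$ violate~\eqref{eq:pair}. We show that $n$ cannot be bounded in terms of the alphabet sizes. This is a classical counterpart of a theorem of Watrous on entanglement distillation~\cite{Watrous}.

\begin{theorem}\label{thm:blocks}
Let $0<\epsilon<1$ and $\epsilon L\ge1$. Let $A,B\in\Z_3$, with $p(a,b)$ proportional to $1$, $\epsilon$, $L$ for $b-a=0,1,2$, and with the diagonal as Eve's one blind spot. Then $K(P)>0$, but $P^{\otimes n}$ satisfies~\eqref{eq:pair} for all filters whenever
\[
 n\le\frac{(1-1/L)\ln2}{1-\epsilon}.
\]
\end{theorem}

\begin{proof}[Proof sketch]
Positivity follows from Theorem~\ref{thm:triangle}. A balancing argument shows that one copy satisfies~\eqref{eq:pair} all the way down to $\epsilon=1/L$. This margin controls the expansion of the $n$-copy inequality around the free point $\epsilon=1$ (Appendix~\ref{apx:blocks}).
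\end{proof}

The candidates of Gisin and Wolf have $\epsilon=(5-\alpha)/2$ and $L=\alpha/2$, with $3<\alpha\le4$. No violation of~\eqref{eq:pair} exists on $0.46/(\alpha-3)$ copies or fewer. So the growth of the blocks as $\alpha\to3$ is unavoidable for any choice of filters.

\section{Conclusions}

The correspondence proposed by Gisin and Wolf holds exactly on the family~\eqref{eq:family}. One condition on the projections decides both whether the state is entangled and whether the distribution costs secrecy. Theorems~\ref{thm:spot} and~\ref{thm:group} show that no such equivalence covers all unambiguous distributions.

Three questions remain open here. We do not know whether the entangled states of Theorem~\ref{thm:bound} have $K(\psi)=0$, and Theorem~\ref{thm:group} shows that $K(P)=0$ alone does not imply it. Our protocol does not extend from triangles to longer cycles, which is why Theorem~\ref{thm:spot} requires $d_A\le3$. Finally, we have not decided whether two classical distributions with zero key rate can yield key together. Two distributions from our family cannot, because the hypothesis of Lemma~\ref{lem:zero} below is closed under tensor products.

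\onecolumngrid
\appendix

\section{Free distributions and separable states}\label{apx:slices}

In the appendices we often leave distributions unnormalized. Suppose that $E=e(A,B)$. A \emph{slice} is an array $\alpha(a)\beta(b)$, with $\alpha,\beta\ge0$, that vanishes outside the support of $P_{AB}$ and has the form
\begin{equation}
 \alpha(a)\beta(b)=n(e(a,b))\,p(a,b)
\end{equation}
on the support, for some function $n\ge0$. The distribution $P$ is free exactly when $p(a,b)$ is a sum of slices: the function $n_j(e)$ of the $j$th slice is the probability that Eve outputs $J=j$ on seeing $e$.

\begin{lemma}\label{lem:sep}
If $E$ is a function of $(A,B)$ and $\rho_{AB}$ is separable, then $P$ is free.
\end{lemma}

\begin{proof}
We have $\rho_{AB}=\sum_e\proj{v_e}$ with $\ket{v_e}=\sum_{e(a,b)=e}\sqrt{p(a,b)}\,\ket{a}\ket{b}$. Suppose also that $\rho_{AB}=\sum_j\proj{x_j}\otimes\proj{y_j}$. Each $x_j\otimes y_j$ lies in the range of $\rho_{AB}$, so $x_j(a)y_j(b)=c_j(e(a,b))\sqrt{p(a,b)}$ on the support and vanishes elsewhere. Thus $|x_j(a)|^2|y_j(b)|^2$ is a slice. These slices sum to the diagonal of $\rho_{AB}$, which is $p(a,b)$.
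\end{proof}

In particular, bound information in an unambiguous distribution always certifies that $\rho_{AB}$ is entangled.

\section{An eavesdropper who knows a matrix product}\label{apx:zero}

For positive definite matrices, the geometric mean is $M\#N=M^{1/2}(M^{-1/2}NM^{-1/2})^{1/2}M^{1/2}$. It is symmetric in $M$ and $N$, and it is the largest Hermitian $H$ with $\left(\begin{smallmatrix}M&H\\H&N\end{smallmatrix}\right)\succeq0$~\cite[Theorem~4.1.3]{Bhatia}. The formula shows that it is multiplicative under tensor products. Hence
\begin{equation}\label{eq:swap}
 (R_0\otimes R'_0)\#(R_1\otimes R'_1)=(R_0\#R_1)\otimes(R'_0\#R'_1)=(R_0\otimes R'_1)\#(R_1\otimes R'_0).
\end{equation}
The use of this identity to bound secrecy comes from the study of entangled states with zero key, which began with~\cite{OpenAI}. It appears in the proof of Theorem~5.1 of~\cite{Blakaj}, where the geometric-mean approach is credited to Gao. We apply it to a classical eavesdropper.

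\begin{lemma}\label{lem:zero}
Let $X_a$ and $Y_b$ be positive semidefinite matrices, let $p(a,b)=\tr X_aY_b$, and let $E=e(A,B)$. Suppose there are matrices $Z_e$ with
\[
 X_aY_b=p(a,b)\,Z_{e(a,b)}\qquad\text{whenever }p(a,b)>0 .
\]
Then every tensor power of $P$ satisfies~\eqref{eq:pair}. Every protocol that outputs one bit for each party is at total variation distance at least $1/3$ from an ideal secret bit. In particular, $K(P)=0$.
\end{lemma}

\begin{proof}
The hypothesis passes to tensor products by tensoring the matrices, so it suffices to prove~\eqref{eq:pair} for $P$.

Equip the space of matrices with the inner product $\langle V,W\rangle=\tr V^\dagger W$. Let $\mathcal M(X,Y)$ be the operator $W\mapsto XWY$. It is a copy of $X\otimes Y^{\mathsf T}$, and $\langle I,\mathcal M(X,Y)I\rangle=\tr XY$.

By Cauchy--Schwarz, any $\mathcal M\succeq0$ obeys $\mathcal M\succeq\proj{\mathcal Mv}/\langle v,\mathcal Mv\rangle$ whenever the denominator is positive. Taking $v=I$ gives
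\begin{equation}\label{eq:dominate}
 \mathcal M(X_a,Y_b)\succeq\sum_ep(a,b,e)\,\mathcal N_e,\qquad\mathcal N_e=\proj{Z_e}.
\end{equation}
The sum has one nonzero term if $p(a,b)>0$ and none otherwise. For every $e$ that occurs, $\langle I,\mathcal N_eI\rangle=|\tr Z_e|^2=1$.

Given filters and $\eta>0$, put
\[
 R_i=\sum_af_i(a)X_a+\eta I,\qquad R_j'=\sum_bg_j(b)Y_b+\eta I,\qquad\mathcal M_{ij}=\mathcal M(R_i,R_j').
\]
Write $s_e=p_e(f_0,g_0)$, $t_e=p_e(f_1,g_1)$ and $\mathcal G=\sum_e\sqrt{s_et_e}\,\mathcal N_e$. By~\eqref{eq:dominate},
\[
 \begin{pmatrix}\mathcal M_{00}&\mathcal G\\\mathcal G&\mathcal M_{11}\end{pmatrix}
 \succeq\sum_e\begin{pmatrix}s_e&\sqrt{s_et_e}\\\sqrt{s_et_e}&t_e\end{pmatrix}\otimes\mathcal N_e\succeq0 .
\]
So $\mathcal G\preceq\mathcal M_{00}\#\mathcal M_{11}=\mathcal M_{01}\#\mathcal M_{10}$, where the equality is~\eqref{eq:swap}. Evaluating the positive block matrix for $\mathcal M_{01}\#\mathcal M_{10}$ on the vector $I$ gives
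\[
 \sum_e\sqrt{s_et_e}=\langle I,\mathcal GI\rangle\le\langle I,(\mathcal M_{01}\#\mathcal M_{10})I\rangle\le\sqrt{\tr(R_0R_1')\,\tr(R_1R_0')} .
\]
Letting $\eta\to0$ proves~\eqref{eq:pair}.

Now consider a protocol on $n$ copies, with private randomness and any number of rounds. Each message depends only on the speaker's view and on earlier messages. Given the samples $a$ and $b$, the probability of a transcript $t$ and outputs $i,j$ therefore factors as $f_{t,i}(a)\,g_{t,j}(b)$.

Let $q(i,j,z)$ be the joint law of the outputs and Eve's view $z=(e,t)$. Apply~\eqref{eq:pair} for each $t$, use the arithmetic-geometric mean inequality, and sum over $t$. This gives
\begin{equation}\label{eq:tradeoff}
 2\sum_z\sqrt{q(0,0,z)\,q(1,1,z)}\le\Pr[\text{the outputs differ}].
\end{equation}
Suppose $q$ is within distance $\delta$ of a law in which the outputs are equal, uniform and independent of $z$. Then the right side of~\eqref{eq:tradeoff} is at most $\delta$. The left side is at least $2\sum_z\min\{q(0,0,z),q(1,1,z)\}\ge1-2\delta$. Hence $\delta\ge1/3$.
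\end{proof}

\section{Proof of Theorem~\ref{thm:bound}}\label{apx:family}

We take $p(a,b)=\tau(X_aX_b)$, so that $p(0,0)=1$. As noted in Sec.~\ref{sec:construction}, the string $a\oplus b$ determines $X_aX_b$, and hence also its trace. Lemma~\ref{lem:zero} gives $K(P)=0$.

\emph{PT-invariance.} The entry of $\rho_{AB}$ between $(a,b)$ and $(a',b')$ is $\sqrt{p(a,b)p(a',b')}$ if $a\oplus b=a'\oplus b'$, and is zero otherwise. This condition is unchanged when $b$ and $b'$ are exchanged, so we need only check that the value is unchanged too.

Suppose the condition holds for two distinct cells. Their common sum is then nonzero in exactly one block $x$, and all four strings vanish outside that block. Neither $(a,b')$ nor $(a',b)$ is $(0,0)$. Indeed, these two cells have equal sums, and a zero sum would force all four strings to vanish. So all four cells have weight $\tau(\Pi_x)$, as required.

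\emph{(ii)$\Rightarrow$(i).} This is Lemma~\ref{lem:sep}.

\emph{(i)$\Rightarrow$(iii).} Write $p$ as a sum of slices $\alpha_j(a)\beta_j(b)$. The numbers $\mu_j=\alpha_j(0)\beta_j(0)$ form a probability distribution on the indices $j$.

Fix $j$ and a block $x$, and number the rows and columns of Table~\ref{tab:block} from $0$ to $3$. Every cell except the top left one has the same weight $\tau(\Pi_x)>0$. If a $2\times2$ subtable has the pattern $\left(\begin{smallmatrix}e&e'\\e'&e\end{smallmatrix}\right)$, then the vanishing determinant of the slice gives $n_j(e)=n_j(e')$. We use five such subtables:
\begin{center}
\begin{tabular}{c|ccccc}
rows & $1,2$ & $0,1$ & $0,2$ & $1,3$ & $2,3$\\
columns & $1,2$ & $1,3$ & $2,3$ & $0,2$ & $0,1$\\
symbols & $111,\,001$ & $011,\,111$ & $101,\,111$ & $100,\,001$ & $010,\,001$
\end{tabular}
\end{center}
They connect all six symbols other than $000$ and $110$. The slice therefore takes a single value $c_j(x)$ on the fourteen cells carrying these symbols.

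Let $S_x=\{j:c_j(x)>0\}$, and take $j\in S_x$. Column $1$ shows that $\alpha_j$ is constant on the four rows of the table. Row $1$ shows that $\beta_j$ is constant on the four columns. Hence $c_j(x)=\mu_j$, and summing over $j$ gives $\mu(S_x)=\tau(\Pi_x)$.

If $j\in S_x\cap S_y$, the slice equals $\mu_j$ on every cell with $a$ in block $x$ and $b$ in block $y$. Such a cell has total weight $\tau(\Pi_x\Pi_y)$, so $\mu(S_x\cap S_y)\le\tau(\Pi_x\Pi_y)$.

\emph{(iii)$\Rightarrow$(ii).} Let $\chi_0=1$, and let $\chi_s$ be the indicator of $S_x$ when $s$ is nonzero in block $x$. Choose $k\in\{0,1\}^{3m}$ uniformly and independently of the events, and form the random product vector
\[
 \Bigl(\sum_a(-1)^{k\cdot a}\chi_a\ket{a}\Bigr)\otimes\Bigl(\sum_b(-1)^{k\cdot b}\chi_b\ket{b}\Bigr).
\]
The mean of its outer product with itself is a separable operator $\sigma$. The entry of $\sigma$ between $(a,b)$ and $(a',b')$ is $\mathbb E[\chi_a\chi_b\chi_{a'}\chi_{b'}]$ if $a\oplus b=a'\oplus b'$, and is zero otherwise.

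This agrees with $\rho_{AB}$ except on diagonal entries with $a$ and $b$ in different blocks $x\neq y$. There $\sigma$ has the entry $\Pr[S_x\cap S_y]\le\tau(\Pi_x\Pi_y)$. So $\rho_{AB}-\sigma$ is diagonal and nonnegative, and $\rho_{AB}$ is separable. \qed

To justify the remark on Bell inequalities, suppose the list is closed under complements. The events assigned to $\Pi$ and $I-\Pi$ are then complementary up to null sets. For any two measurements, both sides of the four inequalities in (iii) sum to one, so all four are equalities. Now $\tau(\Pi_x\Pi_y)$ is the probability of the outcome $\Pi_x\otimes\Pi_y^{\mathsf T}$ on a maximally entangled state, so the events form a local model. Conversely, perfect correlation forces the two parties in a deterministic local model to use the same responses, and these define the events.

\section{Proof of Theorem~\ref{thm:triangle}}\label{apx:triangle}

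Alice and Bob may group their copies into blocks, test each block locally, and publicly discard those that fail. If the acceptance probability is positive and the accepted blocks have positive key rate, then so does the original source. We use this repeatedly.

The next lemma is Maurer's advantage distillation~\cite{Maurer}, in a special case of the form given in~\cite{GGK}.

\begin{lemma}\label{lem:repeat}
Let $w(i,j,e)$ be the weights of a distribution in which Alice and Bob hold bits. Put $w_{ij}=\sum_ew(i,j,e)$ and $\gamma=\sum_e\min\{w(0,0,e),w(1,1,e)\}$. If $\gamma^2>w_{01}w_{10}$, then the key rate is positive.
\end{lemma}

\begin{proof}
On $2k$ copies, each party accepts only the strings $0^k1^k$ and $1^k0^k$, and keeps the first bit. Call the resulting bits $U$ and $V$. Each of the two agreements has weight $(w_{00}w_{11})^k$, and each of the two disagreements has weight $(w_{01}w_{10})^k$. Let $\Sigma$ be the total weight.

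Eve's measures for the two agreements both dominate a common measure of mass $\gamma^{2k}$. On this common part $U$ is uniform and independent of her view. By concavity, $H(U|E^{2k})\ge2\gamma^{2k}/\Sigma$.

The error probability is $\delta=2(w_{01}w_{10})^k/\Sigma$. If it is nonzero, then $\log(1/\delta)=O(k)$, so $H(U|V)\le h(\delta)=O(k\delta)$, where $h$ is the binary entropy. Thus $H(U|E^{2k})>H(U|V)$ for large $k$. This difference is an achievable key rate~\cite{Maurer,AC}.
\end{proof}

\emph{Step 1: a classical source.} Rescale the operators so that $\sum_iF_i\preceq I$ and $\sum_iG_i\preceq I$. Alice and Bob measure them, each with an extra outcome that is discarded. They obtain trits $(i,j)$ with weights $q_{ij}$.

Replace Eve's system by a classical variable that equals $\bot$ if $i=j$ and $(i,j)$ otherwise. Because the states $\sigma_{ii}/q_{ii}$ coincide, she can prepare her original system from this variable. It therefore suffices to distill key against the classical eavesdropper.

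\emph{Step 2: symmetry and repetition.} Fix $r\ge1$. On $3r$ copies, Alice accepts if her string consists of $r$ repetitions of $(x,x+1,x+2)$ for some $x\in\Z_3$, and she keeps $x$. Bob obtains $y$ in the same way. Up to a common factor, $(x,y)$ has weight $1$, $\epsilon^r$ or $L^r$ for $y-x=0,1,2$, where
\[
 \epsilon=\frac{q_{01}q_{12}q_{20}}{q_{00}q_{11}q_{22}}<1,\qquad L=\frac{q_{02}q_{10}q_{21}}{q_{00}q_{11}q_{22}} .
\]
Eve learns $(x,y)$ if $x\ne y$. Otherwise she learns only that $x=y$.

If $\epsilon L<1$, take $r=1$ and keep only the symbols $0$ and $1$. Then Lemma~\ref{lem:repeat} applies with $\gamma=1$. From now on assume $\epsilon L\ge1$, so that $L>1$.

\emph{Step 3: parity.} Take $n=\lceil L^r\rceil$ pairs $(x_l,y_l)$ from Step 2. Working modulo three, Alice computes $u=\sum_lx_l$ and Bob computes $v=\sum_l(y_l+1)$. Alice accepts $u=0$ and $u=1$ as the bits $0$ and $1$. Bob accepts $v=1$ and $v=2$ as the bits $0$ and $1$.

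Position $l$ contributes $y_l-x_l+1$ to $v-u$. Relative to $L^r$, the contributions $0$, $1$ and $2$ have weights $1$, $L^{-r}$ and $\epsilon^rL^{-r}$. The contribution is $1$ exactly when the position is hidden from Eve. Define numbers $W_t$ and $W_t'$ by reducing modulo $z^3-1$:
\[
 (1+L^{-r}z+\epsilon^rL^{-r}z^2)^n\equiv\sum_{t\in\Z_3}W_tz^t,\qquad
 (1+\epsilon^rL^{-r}z^2)^n\equiv\sum_{t\in\Z_3}W'_tz^t .
\]
Up to the common factor $3^{n-1}L^{rn}$, the pair $(u,v)$ has weight $W_{v-u}$. The part of this weight with no hidden position is $W'_{v-u}$. In particular, $w_{01}=W_2$ and $w_{10}=W_0$.

Eve's view determines $v-u$. If it has $h\ge1$ hidden positions, then each value of $u$ has exactly $3^{h-1}$ completions, all of equal weight. So every such view with $v-u=1$ has the same weight under the outputs $00$ and $11$. This gives $\gamma\ge W_1-W_1'$.

As $r\to\infty$, the two polynomials converge to $e^z$ and to $1$ at each cube root of unity. Hence $W_1'\to0$ and
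\[
 W_0\to\sum_{j\ge0}\frac1{(3j)!}<1.2,\qquad
 W_1\to\sum_{j\ge0}\frac1{(3j+1)!}>1,\qquad
 W_2\to\sum_{j\ge0}\frac1{(3j+2)!}<0.6 .
\]
For some finite $r$ we therefore have $\gamma^2>w_{01}w_{10}$, and Lemma~\ref{lem:repeat} completes the proof. \qed

\section{Proof of Theorem~\ref{thm:spot}}\label{apx:spot}

Theorem~\ref{thm:triangle} with $F_i=\proj{a_i}$ and $G_i=\proj{b_i}$ gives (iii)$\Rightarrow$(i). Free distributions have no key, which gives (i)$\Rightarrow$(ii). It remains to show that $P$ is free if (iii) fails.

If $C$ is empty, then $P$ is free and $\rho_{AB}$ is diagonal, so assume it is not. Repeating a cell in (iii) shows that
\[
 p(a,b')\,p(a',b)\ge p(a,b)\,p(a',b')>0\qquad\text{for all }(a,b),(a',b')\in C .
\]
Let $R$ be the set of rows that meet $C$. For $a,a'\in R$, define the finite length
\[
 \ell(a,a')=\min_{b:\,(a',b)\in C}\ln\frac{p(a,b)}{p(a',b)} .
\]
Since (iii) fails, no directed cycle with at most three arcs has negative length. Since $|R|\le3$, there is no negative cycle at all.

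Let $h(a)$ be the shortest distance from $a$ to a fixed row of $R$, so that $h(a)\le\ell(a,a')+h(a')$. Put $\alpha(a)=e^{h(a)}$ on $R$. On the columns that meet $C$, put $\beta(b)=\min_{a\in R}p(a,b)/\alpha(a)$. Extend both functions by zero. Then $\alpha(a)\beta(b)\le p(a,b)$ everywhere.

For $(a',b)\in C$ and $a\in R$, the inequality for $h$ gives $p(a',b)/\alpha(a')\le p(a,b)/\alpha(a)$. Hence $\alpha\beta=p$ on $C$, and $\alpha\beta$ is a slice. The remainder $p-\alpha\beta$ is a nonnegative combination of single cells outside $C$, each of which is a slice. So $P$ is free.

Now let $P$ be unambiguous. Then (i) implies $K(\psi)>0$ by~\eqref{eq:oss}, and this implies that $\rho_{AB}$ is entangled~\cite{CLL}.

Conversely, suppose that (iii) fails. The cells of $C$ lie in distinct rows and distinct columns, so we may relabel them as $(i,i)$. With independent uniform phases $\theta_i$, take the product vector
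\[
 \Bigl(\sum_i\sqrt{\alpha(i)}\,e^{\mathrm i\theta_i}\ket{i}\Bigr)\otimes\Bigl(\sum_i\sqrt{\beta(i)}\,e^{-\mathrm i\theta_i}\ket{i}\Bigr).
\]
Averaging its outer product removes every off-diagonal entry except those between cells of $C$, where the result agrees with $\rho_{AB}$. The difference from $\rho_{AB}$ is the nonnegative diagonal $p-\alpha\beta$. So $\rho_{AB}$ is separable. \qed

\begin{example}
In the $3\times3$ diagram of~\cite{OSS}, all nine cells have positive weight. Eve has one symbol for the diagonal and otherwise learns the unordered pair $\{a,b\}$. PT-invariance means that $p(a,b)p(b,a)=p(a,a)p(b,b)$ for all $a,b$.

The products $p(0,1)p(1,2)p(2,0)$ and $p(1,0)p(2,1)p(0,2)$ thus have geometric mean $\prod_ap(a,a)$. If they differ, the smaller one satisfies~\eqref{eq:triangle}, so $K(\psi)\ge K(P)>0$.

If they agree, then $p(a,b)=\alpha(a)\beta(b)$ has rank one. Replacing the phases above by independent random signs then reproduces $\rho_{AB}$, which is therefore separable. So every entangled PT-invariant state on this diagram has private key.
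\end{example}

\section{Proof of Theorem~\ref{thm:group}}\label{apx:group}

Any two of $A$, $B$ and $AB^{-1}$ determine the third, and $K_{\rm PD}(P)\le K(P)\le I(A;B)=0$.

Let $\ket{\Phi}=|G|^{-1/2}\sum_b\ket{b}\ket{b}$, and let $U_g\ket{b}=\ket{gb}$ be the regular representation. Then
\[
 \rho_{AB}=\frac1{|G|}\sum_g(U_g\otimes I)\proj{\Phi}(U_g\otimes I)^\dagger .
\]
The standard decomposition of the regular representation gives a unitary $V$ with $VU_gV^\dagger=\bigoplus_\lambda\lambda(g)\otimes I_{d_\lambda}$. Alice applies $V$ and Bob applies its complex conjugate, a pair of operations that fixes $\ket{\Phi}$.

Both then measure the label $\lambda$. They obtain the same outcome, with probability $\pi_\lambda=d_\lambda^2/|G|$. Their two multiplicity spaces are left in a maximally entangled state of dimension $d_\lambda$, whatever the value of $g$. This gives the stated rate.

A finite group is non-abelian exactly when some $d_\lambda>1$. For $S_3$ the dimensions are $1,1,2$, and the rate is $2/3$. In general the rate equals $\frac12(\log_2|G|-H(\pi))$. The group $S_n$ has at most $2^n$ irreducible representations, so $H(\pi)\le n=o(\log n!)$. \qed

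\section{Proof of Theorem~\ref{thm:blocks}}\label{apx:blocks}

Since $\epsilon^3<1$, Theorem~\ref{thm:triangle} gives $K(P)>0$. For the second claim, define
\[
 \Delta=p(f_0,g_1)+p(f_1,g_0)-2\sum_e\sqrt{p_e(f_0,g_0)\,p_e(f_1,g_1)} .
\]
Replacing $(f_0,f_1)$ by $(tf_0,f_1/t)$ and optimizing over $t>0$ shows that~\eqref{eq:pair} holds for all filters exactly when $\Delta\ge0$ for all filters.

\begin{lemma}\label{lem:one}
Suppose that Eve's one blind spot is the diagonal, that $p(a,a)=1$ for all $a$, and that $p(a,b)p(b,a)\ge1$ for all $a\neq b$. Then $\Delta\ge0$ for all filters on one copy.
\end{lemma}

\begin{proof}
By continuity we may take the filters to be strictly positive. For $\mu>0$, put
\[
 \xi_a=\mu f_0(a)-\frac{f_1(a)}{\mu},\qquad
 \eta_b=\mu g_0(b)-\frac{g_1(b)}{\mu},\qquad
 D_{ab}=\Bigl(\sqrt{f_0(a)g_1(b)}-\sqrt{f_1(a)g_0(b)}\Bigr)^2 .
\]
The arithmetic-geometric mean inequality gives $\xi_a\eta_b\ge-D_{ab}$. It also shows that the symbol $\bot$ contributes at least $-\sum_a\xi_a\eta_a$ to $\Delta$. A cell with $a\ne b$ contributes exactly $p(a,b)D_{ab}$.

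Let $I_+$ be the set of $a$ for which $\xi_a$ and $\eta_a$ are both positive, and let $I_-$ be the set for which both are negative. Put $\Phi_\pm=\sum_{a\in I_\pm}\xi_a\eta_a$. These are continuous in $\mu$. For small $\mu$ we have $\Phi_+=0<\Phi_-$, and for large $\mu$ we have $\Phi_-=0<\Phi_+$. So we can choose $\mu$ with $\Phi_+=\Phi_-$.

For $a\in I_+$ and $b\in I_-$, the products $\xi_a\eta_b$ and $\xi_b\eta_a$ are negative. Their absolute values are therefore at most $D_{ab}$ and $D_{ba}$. It follows that
\[
 \sum_a\xi_a\eta_a\le2\sqrt{\Phi_+\Phi_-}
 \le2\sum_{a\in I_+,\,b\in I_-}\sqrt{\xi_a\eta_a\xi_b\eta_b}
 \le2\sum_{a\in I_+,\,b\in I_-}\sqrt{D_{ab}D_{ba}}
 \le\sum_{a\ne b}p(a,b)D_{ab}.
\]
The last step uses $p(a,b)p(b,a)\ge1$. Hence $\Delta\ge0$.
\end{proof}

\begin{lemma}\label{lem:free}
If $Q$ has $\Delta\ge0$ for all filters and $R$ is free, then $Q\otimes R$ has $\Delta\ge0$ for all filters.
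\end{lemma}

\begin{proof}
Replace Eve's variable in $R$ by the variable $J$ that she can generate from it. By Cauchy--Schwarz, this can only increase the sum of square roots, so it can only decrease $\Delta$. For each value $j$, the weights of $R$ now have the product form $\alpha_j(a')\beta_j(b')$. The contribution of $j$ is the value of $\Delta$ for $Q$ with the filters $\sum_{a'}\alpha_j(a')f_i(\cdot,a')$ and $\sum_{b'}\beta_j(b')g_i(\cdot,b')$. This value is nonnegative.
\end{proof}

Let $T(s)$ be the distribution of the theorem with weights $1,s,L$. Let $N$ have weight $1$ on the cells with $b=a+1$, all revealed to Eve, and weight zero elsewhere. Then $N$ is free. So is $T(1)$, because it is the sum of the all-ones slice and cells revealed to Eve. Tensor products of free distributions are free.

Fix filters on $n$ copies. For $S\subseteq\{1,\dots,n\}$, let $\Delta_S$ be the value of $\Delta$ for the product with $N$ at the positions in $S$ and $T(1)$ elsewhere. Lemma~\ref{lem:free} with a trivial $Q$ gives $\Delta_S\ge0$.

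Each string of Eve's symbols contributes a term to $\Delta$ that is homogeneous of degree one in the weights, and every cell of weight $s$ has its own symbol. Therefore $\Delta$ is affine in the parameter $s$ of any one factor $T(s)$. Its slope is obtained by replacing that factor by $N$.

Put $\delta_*=1-1/L$ and take $i\notin S$. Place $T(1/L)$ at position $i$. Lemmas~\ref{lem:one} and~\ref{lem:free} give
\[
 \Delta_S-\delta_*\Delta_{S\cup\{i\}}\ge0 .
\]
By induction, $\Delta_S\le\delta_*^{-|S|}\Delta_\emptyset$.

Finally put $\delta=1-\epsilon$. The value of $\Delta$ for $T(\epsilon)^{\otimes n}$ is
\[
 \sum_S(-\delta)^{|S|}\Delta_S
 \ge\Delta_\emptyset\Bigl(1-\sum_{S\ne\emptyset}(\delta/\delta_*)^{|S|}\Bigr)
 =\Delta_\emptyset\bigl(2-(1+\delta/\delta_*)^n\bigr).
\]
This is nonnegative whenever $n\delta\le\delta_*\ln2$. \qed

\end{document}
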